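# Pinning Unfinished Downloads Can Cause Power-law Stalls in CDN-based Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cache can reserve space for a video at the moment of a miss, so that later viewers share the download. This paper asks what happens if the file is *pinned* until that download ends, and a miss that finds every slot pinned is passed through uncached. We assume Poisson requests, equal-length files, and first-come-first-served streams with shifted-exponential service times. These inputs are light-tailed, but the stall duration need not be.

Consider a multi-tier network with $k$ edge slots, in which some $k+1$ files use a first-hop stream that the other files would overload if uncached. Then, under every eviction policy, the steady-state stall duration tail probability is bounded below by a power law. For a single link with FIFO replacement, we find the stability thresholds and the exact power. On that link, every rule that evicts only to make room is unstable below a threshold that is at least the ordinary FIFO miss rate. Finally, for every $k\ge2$ there are request rates at which LRU is unstable although FIFO is stable on a link slower by any prescribed factor.

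## I. Introduction

Video providers place caches at edge routers so that the links behind them carry only part of the demand. These links are commonly sized from the miss rate of the cache. Since a video takes time to download, the cache can also attach new viewers to a download that has already been ordered.

Al-Abbasi, Aggarwal and Ra [1] model both effects in a content distribution network (CDN). In their system, a miss reserves edge space at once, the download joins a first-come-first-served (FCFS) stream, and later requests share it. They derive an exponentially decaying bound on the stall duration tail probability (SDTP). When space is short, their online algorithm evicts the file closest to expiry, whether or not that file has arrived.

Evicting a file that is still on its way looks wasteful, and an obvious refinement is to forbid it. This paper asks three questions. Is that refinement harmless? Does the usual miss rate still determine the bandwidth needed? Does a better replacement rule still give a more stable system?

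The answer to all three is no. A pinned file stays in the cache for as long as the backlog ahead of it. If the pinned files are unpopular, the link is overloaded for a time proportional to that backlog. A bounded number of unlucky admissions therefore *multiplies* the backlog. A stall of length $\sigma$ then needs only $O(\log\sigma)$ unlucky admissions.

The main contributions, for the model of Section III, are as follows.

- For the multi-tier network, under an overload condition on one stream, we prove a power-law lower bound on the steady-state SDTP. It covers every eviction policy, including timers (Theorem 1).
- For a single link with FIFO replacement, we identify four bandwidth regimes. In the power-law regime we determine the SDTP up to constant factors (Theorem 2).
- On a single link, we show that no replacement rule avoids the FIFO instability threshold, and we give an explicit tail lower bound for all such rules (Theorem 3).
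- For every cache size $k\ge2$, we construct instances where LRU is unstable and FIFO is stable with a vanishing fraction of the bandwidth (Theorem 4).

Section II reviews related work, and Section III gives the model. Section IV analyzes the SDTP, and Section V compares replacement rules. Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Stall tails in distributed storage and CDNs are bounded in [1], [2]. The architecture and the reservation of space at request time are taken from [1]. Pinning is added here, so our results do not contradict that paper. Bypassing a cache whose lines are all reserved also occurs in processor caches [3].

Requests that arrive during a download are studied as delayed hits [4], in pending interest tables [5], and in timer caches [6]. These models treat the fetch delay as an external input. Here it is produced by the misses themselves. Feedback between cache pressure and congestion has recently been studied in language-model serving [7], [8], where the working set grows with the number of active sessions. Our catalog and request rates are fixed.

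Under independent requests and without pinning, FIFO has a product-form stationary law [9]. Van den Berg and Gandolfi [10] proved that the stationary miss rates then satisfy $m_{\rm LRU}\le m_{\rm FIFO}$. Theorem 4 shows that the corresponding comparison of stability can reverse under pinning.

Power laws caused by random multiplication go back to Kesten [11] and, for branching processes, to Kesten, Kozlov and Spitzer [12]. Retransmissions are another known source of power-law delays [13]. The closest mathematical work is by MacPhee, Menshikov, Petritis and Popov [14]. For polling systems whose parameters are redrawn independently at each visit, they obtain a recurrence criterion, a moment threshold for the emptying time, and a whole region of null recurrence. We borrow their classification by a moment growth rate. What is new is that a cache with fixed parameters creates such a random environment by itself, together with the resulting thresholds, tail orders and comparisons between rules.

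## III. System Model

### A. System Description

One edge router serves $r$ files, each with $L$ segments of $\tau$ seconds. Requests form independent Poisson processes with rates $0<\lambda_1\le\dots\le\lambda_r$, whose sum is $\Lambda$.

As in [1], each miss independently draws a cache server and streams, with probabilities that may depend on the file. The segments stored at that server join one FCFS stream. The others pass through two FCFS streams in tandem, starting at the datacenter. Segment service times are independent shifted exponentials with positive shifts. The network starts empty.

Let $D_g$ be the time from a request until segment $g$ is at the edge. With start-up delay $d_s$, the stall duration is
$$\Gamma=\max_{1\le g\le L}\bigl(D_g-d_s-(g-1)\tau\bigr)^+ .$$
Let $\Gamma(u)$ be the stall of a request placed at time $u$, for file $i$ with probability $\lambda_i/\Lambda$. Define
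$$\mathrm{SDTP}(\sigma)=\limsup_{t\to\infty}\frac1t\int_0^t\Pr(\Gamma(u)>\sigma)\,du .$$
In a steady state this is the usual tail probability.

### B. Edge-cache Model

The cache has $k$ slots, where $1\le k<r$, and works as follows.

1. A request for a file that holds a slot is a hit. If the file has not fully arrived, the request shares its download.
2. A miss that finds an unpinned slot is *admitted* to such a slot. That slot is then pinned until the download ends.
3. If all slots are pinned, the cache is *blocked*. A miss then creates a download that is neither stored nor shared.

A *policy* chooses among unpinned slots without seeing the future. It may also remove unpinned files at any time, as timers do.

A *replacement rule* is a policy that starts with a full cache and removes files only to make room. FIFO evicts the earliest admitted file. LRU evicts the least recently requested unpinned file. The earliest-expiry algorithm of [1] gives a replacement rule if expired files stay until their slots are needed.

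### C. Single-link Model

For the sharper results, all misses use one FCFS stream. Download times are independent copies of $B$, a sum of $L$ shifted exponentials, with mean $1/\mu$ and support $[\eta,\infty)$, where $\eta>0$. For cache content $S$, put
$$R(S)=\sum_{i\notin S}\lambda_i,\qquad \rho(S)=R(S)/\mu .$$

Let $V(t)$ be the workload, and let $\mathcal V(\sigma)=\limsup_t t^{-1}\int_0^t\Pr(V(u)>\sigma)\,du$. A request misses with conditional probability at least $\lambda_1/\Lambda$. A miss stalls for between $V-d_s$ and $V+B$, and a hit stalls for at most $V$. Hence
$$\frac{\lambda_1}{\Lambda}\,\mathcal V(\sigma+d_s)\le \mathrm{SDTP}(\sigma)\le \mathcal V(\sigma/2)+\Pr(B>\sigma/2).\tag{1}$$

Without pinning, the misses of LRU or FIFO form a finite-state Markovian arrival process. The tail is then exponential whenever the miss rate is below $\mu$ [15].

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

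## IV. Stall Duration Tail Probability

### A. The Multi-tier Network

Fix a stream that segments join at the time of the request. Let $b_i$ be the mean work that a miss for file $i$ brings to it, averaged over the routing. Let $\pi_0$ be the upper limit of the time-averaged probability that the network is empty. Any steady state with finite backlog has $\pi_0>0$, because requests can pause for arbitrarily long.

**Theorem 1.** *Suppose that a set $\mathcal C$ of $k+1$ files satisfies $b_i>0$ for all $i\in\mathcal C$ and $\sum_{i\notin\mathcal C}\lambda_ib_i>1$. Then there are $c,\beta>0$ such that every policy satisfies*
$$\mathrm{SDTP}(\sigma)\ge c\,\pi_0\,\sigma^{-\beta}\qquad(\sigma\ge1).$$

*Proof.* See Appendix A. ∎

The hypothesis says that the stream relies on the cache holding the right files. It can hold even when the usual load of the stream is very low.

### B. The Single Link

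Fix a replacement rule. Let $a_j$ be the time of the $j$th admission and $f_j$ the time its download finishes, with $a_0=0$ and $f_j=0$ for $j\le0$. Let $S_j$ be the content just after $a_j$, and put $\rho_j=\rho(S_j)$.

Since downloads finish in order, the cache stays blocked after $a_j$ for a time
$$X_j=(f_{j+1-k}-a_j)^+ .$$
Thus $a_{j+1}=a_j+X_j+E_{j+1}$, where $E_{j+1}$ is conditionally exponential with rate $R(S_j)$.

Put $U_j=1+X_j$, and let $Y_j$ be the total work of the misses in $(a_j,a_{j+1}]$. Let $\mathcal F_j$ be the history through admission $j$, with each download time revealed when the download is created. The first lemma says that $U_{j+k}\approx\rho_jU_j$.

**Lemma 1.** *For every replacement rule and $j\ge1$,*
$$Y_j-\sum_{i=1}^kE_{j+i}\le X_{j+k}\le Y_j.\tag{2}$$
*For every real $s$, the ratio $Z_j=U_{j+k}/(\rho_jU_j)$ satisfies*
$$\mathbb E\bigl[(Z_j^s-1)^2\mid\mathcal F_j\bigr]\le C_s/U_j.\tag{3}$$
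*Under FIFO, (3) also holds given the entire sequence of admitted files.*

*Proof.* See Appendix B. ∎

Under FIFO, the content $\xi_j$, listed in order of admission, is a Markov chain. Its kernel is
$$P\bigl((i_1,\dots,i_k),(i_2,\dots,i_k,i)\bigr)=\frac{\lambda_i}{R(\{i_1,\dots,i_k\})},\qquad i\notin\{i_1,\dots,i_k\}.$$
If $r=k+1$, we restrict $P$ to the cycle through the initial state. The quantities below do not depend on which cycle this is. Writing $\operatorname{spr}$ for the spectral radius, define
$$\mu_s=\operatorname{spr}\bigl(\operatorname{diag}(R^s)P^k\bigr)^{1/s}\qquad(s>0).$$

**Lemma 2.** *The kernel $P^k$ is irreducible, with stationary law $\nu(x)\propto R(x)\prod_{i\in x}\lambda_i$. The function $s\mapsto\mu_s$ is nondecreasing, and its limits at $0$ and $\infty$ satisfy*
$$\mu_0=e^{\mathbb E_\nu\log R}\ \ge\ \frac1{\mathbb E_\nu[1/R]}=m_{\rm FIFO},$$
$$R(\{1,\dots,k+1\})<\mu_\infty\le R(\{1,\dots,k\}).$$

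*Proof.* See Appendix B. ∎

**Theorem 2.** *Consider the single link with FIFO replacement.*

1. *If $\mu<\mu_0$, then $V(t)\to\infty$ almost surely.*
2. *If $\mu_0<\mu\le\mu_1$, then almost surely the link empties infinitely often, but $\mathrm{SDTP}(\sigma)$ does not tend to zero.*
3. *If $\mu_1<\mu<\mu_\infty$, then $\mu_\kappa=\mu$ has a unique solution $\kappa>1$, and*
$$\mathrm{SDTP}(\sigma)=\Theta\bigl(\sigma^{1-\kappa}\bigr)\qquad(\sigma\to\infty).$$
4. *If $\mu>\mu_0$ and $\mu\ge\mu_\infty$, then the SDTP decays faster than every power.*

*Proof.* The instability and lower bounds are in Appendix C. The remaining claims are in Appendix D. ∎

Pinning thus moves the instability threshold of FIFO from the harmonic mean of $R$ under $\nu$ to its geometric mean.

## V. Choice of the Replacement Rule

One might hope that a better rule restores stability. However, when the pinned downloads are far apart in the queue, slots are released one at a time and the rule has no choice.

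**Theorem 3.** *Consider the single link with any replacement rule.*

1. *If $\mu<\mu_0$, then $V(t)\to\infty$ almost surely.*
2. *If $\mu>\mu_0$ and $\theta>0$ satisfies $\operatorname{spr}(\operatorname{diag}(\rho^\theta)P)=1$, then for some $c>0$,*
$$\mathrm{SDTP}(\sigma)\ge c\min\{1,\sigma^{1-k\theta}\}\qquad(\sigma\ge1).$$
*Such a $\theta$ exists whenever $\mu_0<\mu\le R(\{1,\dots,k+1\})$.*

*Proof.* See Appendix C. ∎

Since $m_{\rm LRU}\le m_{\rm FIFO}\le\mu_0$, a link sized strictly between the ordinary LRU and FIFO miss rates is unstable under pinning. This holds for every cache size. The next result shows that LRU can do much worse.

**Theorem 4.** *Fix $k\ge2$ and the law of $B$, with $\mu=1$. Let one file have rate $\varepsilon^{-3/2}$, and let the remaining $k$ files have rate $\varepsilon$. For all sufficiently small $\varepsilon$, LRU gives $V(t)\to\infty$ almost surely, although $m_{\rm LRU}\le2\varepsilon$. For the same requests, the SDTP under FIFO decays faster than every power on any link with*
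$$\mu>\varepsilon^{(k-3/2)/(k+1)}.$$

*Proof.* See Appendix E. ∎

When several slots are released close together, LRU keeps the popular file until last. It therefore evicts that file just as the cache becomes blocked again.

## VI. Examples

*Infinite mean stall at 4% nominal load.* Let $k=1$ and $\mu=1$, with request rates $0.01$, $0.01$ and $40$. All replacement rules coincide here, and the load without pinning is below $0.04$. Merging the two unpopular states of $P$ shows that $\mu_s<1$ exactly when
$$\frac{0.01}{40.01}\,(40.01)^s+\frac{40}{40.01}\,(0.8002)^s<1 .$$
The left side equals $0.81$ at $s=1$ and exceeds $1.04$ at $s=2$. Thus $1<\kappa<2$. The SDTP tends to zero but is not integrable, so the long-run mean stall is infinite.

*Instability at any nominal load.* Let $k$ files have rate $1$, and let one more have rate $\varepsilon$. Then $m_{\rm FIFO}\le(k+1)\varepsilon$, whereas $\mu_0=\varepsilon^{1/(k+1)}$. At $\mu=\mu_0/2$, every replacement rule is unstable, although $m_{\rm FIFO}/\mu\to0$ as $\varepsilon\to0$.

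## VII. Conclusion

Pinning unfinished downloads, while passing other misses through, makes the backlog evolve multiplicatively. This can produce power-law stalls. On a single link, it removes any advantage of a replacement rule over FIFO in the threshold for divergence. The mechanism is absent if unfinished files can be evicted. It is also absent if all requests for a pending file are merged without needing a slot, since at most $r$ downloads are then outstanding.

These are long-run results. For a large cache, the constants in the lower bounds may be very small, and the onset of instability may be slow. The boundary case $\mu=\mu_0$ remains open, as do the exact exponents for LRU and for networks.

## Appendix A: Proof of Theorem 1

Start the clock at a time when the network is empty. Let $\eta_0$ be the minimum service time of a segment on the chosen stream, and let $W(t)$ be the workload of that stream.

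Choose $\varepsilon>0$ with $\sum_{i\notin\mathcal C}\lambda_ib_i>1+\varepsilon$. During blocked periods, generate the requests outside $\mathcal C$, with their routes and service times, from an independent marked Poisson process whose clock runs only during those periods. Let $A(t)$ be the work these requests would bring to the stream, if all missed, in the first $t$ units of that clock. By the strong law, there is $K$ such that with probability at least $1/2$,
$$A(t)\ge(1+\varepsilon)t-K\quad\text{for all }t.\tag{4}$$

An *opening* is time $0$, a time when the cache becomes unblocked, or an admission that leaves it unblocked. At each opening, select an absent file of $\mathcal C$. One exists because $|\mathcal C|>k$. Call the opening *good* if the next request comes within time $\eta_0/(1+\varepsilon)$, asks for that file, and uses the chosen stream. Such a request is admitted.

The conditional probability of a good opening is at least some $p\in(0,1)$ that does not depend on the policy. We may therefore generate the next request by first tossing an independent $p$-coin. On heads we sample from the law conditioned on being good, and on tails from the residual law. With probability at least $p^J/2$, (4) holds and the first $J$ coins are heads. Work on this event, and let $a_1,\dots,a_J$ be the admission times.

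Up to time $a_J$, a blocked cache holds only files of $\mathcal C$, so all requests counted by $A$ miss. Suppose $n$ admissions have occurred by time $t\le a_J$. They bring work at least $n\eta_0$, and the total unblocked time is at most $(n+1)\eta_0/(1+\varepsilon)$. By (4), the total input is at least $(1+\varepsilon)t-K-\eta_0$. Hence
$$W(t)\ge\varepsilon t-K-\eta_0\qquad(t\le a_J).\tag{5}$$

A file admitted at time $a\le a_J$ is thus pinned for at least $\max\{\eta_0,\varepsilon a-K-\eta_0\}\ge\alpha(1+a)$, for a constant $\alpha>0$. Among $k+1$ consecutive admissions, one of the first $k$ must be released before the last. Therefore
$$1+a_{j+k}\ge(1+\alpha)(1+a_j)\qquad(j+k\le J).$$

Put $t_\sigma=(\sigma+d_s+L\tau+K+\eta_0)/\varepsilon$. Some deterministic $J\le C(1+\log\sigma)$ ensures $a_J>t_\sigma$, and (5) then gives $W(t_\sigma)\ge\sigma+d_s+L\tau$. With probability bounded below, a request at $t_\sigma$ asks for an absent file of $\mathcal C$ and uses the chosen stream. It then stalls for more than $\sigma$. Thus, for every $u$,
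$$\Pr(\Gamma(u+t_\sigma)>\sigma)\ge c\,\sigma^{-\beta}\Pr(\text{the network is empty at }u).$$
Averaging over $u$ proves the theorem. ∎

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

FCFS service gives
$$f_j+Y_j\le f_{j+1}\le\max(f_j,a_{j+1})+Y_j.\tag{6}$$
Also $a_{j+i}=\max(a_{j+i-1},f_{j+i-k})+E_{j+i}$. Induction on $i\le k$ yields
$$\max(f_j,a_{j+1})\le a_{j+k}\le f_j+\sum_{i=1}^kE_{j+i}.$$
Since $X_{j+k}=(f_{j+1}-a_{j+k})^+$, these two displays prove (2).

Given $\mathcal F_j$, the variable $Y_j$ is a sum of $1+\mathrm{Poisson}(R(S_j)X_j)$ independent copies of $B$. Each $E_l$ is conditionally exponential with rate at least $\lambda_1$. Hence, in conditional $L^p$ norm for any $p\ge1$,
$$\|U_{j+k}-\rho_jU_j\|_p\le C_pU_j^{1/2},\qquad\text{and so}\qquad\|Z_j-1\|_p\le C_pU_j^{-1/2}.$$

On $\{Z_j\ge1/2\}$ we have $|Z_j^s-1|\le C(|Z_j-1|+|Z_j-1|^{\max(s,1)})$. The complementary event has probability $O(U_j^{-p/2})$ for every $p$. On it, $Z_j\ge1/(\rho_jU_j)$ gives $(Z_j^s-1)^2\le CU_j^{2|s|}$. Taking $p\ge4|s|+2$ proves (3).

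Under FIFO, the next admitted file is drawn according to $P$, independently of all times and work. The times and work depend on the files only through the rates $R(S_j)$. We may therefore sample the whole sequence $\xi$ first, and the same estimates apply. ∎

### B. Proof of Lemma 2

If $r=k+1$, then $P$ is a cycle of length $k+1$, and so is $P^k$.

Let $r\ge k+2$, and arrange any $k+1$ files on a circle. The chain can visit every window of $k$ consecutive files. When the window omits a file, that file can be replaced on the circle by a spare one. Three replacements exchange two files, so every arrangement can be reached. There are closed paths of lengths $k+1$ and $k+2$. Thus $P$ is irreducible and aperiodic, and $P^k$ is irreducible.

Under the weights $R(x)\prod_{i\in x}\lambda_i$, the flow along a transition is the product of the rates of the $k+1$ files involved. Summing over the evicted file proves stationarity. Without pinning, $P$ is the chain observed at misses, so the mean time between misses is $\mathbb E_\nu[1/R]$.

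We use the following standard Perron–Frobenius facts [15]. Let $Q$ be a finite irreducible stochastic matrix. Let $\phi(s)$ and $h_s>0$ be the Perron root and right eigenvector of $\operatorname{diag}(\rho^s)Q$. Then $\log\phi$ is convex and differentiable. Its derivative at $s$ is the stationary mean of $\log\rho$ under the kernel
$$Q_s(x,x')=\frac{\rho(x)^sQ(x,x')h_s(x')}{\phi(s)h_s(x)}.\tag{7}$$

For $Q=P^k$, write $\Phi(s)=\phi(s)=(\mu_s/\mu)^s$. Since $\Phi(0)=1$, convexity shows that $\mu_s$ is nondecreasing, with $\log\mu_0=\mathbb E_\nu\log R$. Jensen's inequality gives $\mu_0\ge m_{\rm FIFO}$.

Row sums give the upper bound on $\mu_\infty$. For the lower bound, restrict the matrix to the cycle through files $1,\dots,k+1$. On this cycle $R\ge R(\{1,\dots,k+1\})+\lambda_1$, and the transition probabilities do not depend on $s$. ∎

## Appendix C: Instability and Lower Bounds

### A. A Criterion for Instability

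**Lemma 3.** *Let $\mathcal G$ be the event that $\max(U_j,\dots,U_{j+k-1})\to\infty$. If the conditional probability of $\mathcal G$ is at least $c>0$ whenever the link empties, then $V(t)\to\infty$ almost surely.*

*Proof.* Let $\mathcal H$ be the event that the link empties infinitely often. By Lévy's zero–one law, $\mathcal H\subseteq\mathcal G$ almost surely.

After each emptying, with probability bounded below, the next $k$ misses span less than $\eta$ and each brings work at most $\eta+1$. This gives $k$ consecutive values $U_l\le\eta+2$. By the conditional Borel–Cantelli lemma, $\mathcal H\cap\mathcal G$ is null. Hence $\Pr(\mathcal H)=0$.

Finally, from a workload at most $v$, the link empties before the next request with probability at least $e^{-\Lambda v}$. So $\liminf V(t)<\infty$ implies $\mathcal H$ almost surely. ∎

### B. Growth from an Empty Link

Let $w$ be large. The first $k$ misses after an emptying form a *$w$-start* if they span less than $\eta$ and their download times all lie in $[2w+\eta,3w]$. This has conditional probability at least $c(w)>0$. Let $j$ be the index of the last of these admissions. All $k$ files are then pinned.

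From $a_j$, run a FIFO copy of the system with the same requests and download times. If $X_l>0$, then exactly one slot was unpinned just before admission $l$. Hence *every replacement rule agrees with the FIFO copy for as long as that copy has $X_l>0$.*

In the FIFO copy, define
$$\Pi_{i,n}=\prod_{m=0}^{n-1}\rho_{j+i+mk}\qquad(0\le i<k).$$

**Lemma 4.** *For each $A\ge1$ and all sufficiently large $w$, the following holds after a $w$-start. Let $I\subseteq\{0,\dots,k-1\}$, let $N\le\infty$ be determined by $\xi$, and suppose*
$$\sum_{n\le N}\Pi_{i,n}^{-1/2}\le A\qquad(i\in I).\tag{8}$$
*Then, given $\mathcal F_j$ and $\xi$, with probability at least $1/2$,*
$$U_{j+i+nk}\ge\tfrac12w\,\Pi_{i,n}>1\qquad(i\in I,\ n\le N).\tag{9}$$

*Proof.* We have $X_j\ge2w$. For $1\le i<k$, (2) gives $X_{j+i}\ge2w-\sum_{l=1}^{k-1}E_{j+l}$. So $U_j,\dots,U_{j+k-1}\ge w$, except with probability $O(1/w)$.

Fix $i\in I$ and suppose $U_{j+i}\ge w$. We have
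$$U_{j+i+nk}=U_{j+i}\,\Pi_{i,n}\prod_{m<n}Z_{j+i+mk}.$$
If the first inequality of (9) fails for the first time at $n$, then $\sum_{m<n}|Z_{j+i+mk}-1|>1/2$. Before this failure, (3) bounds the conditional mean of term $m$ by $C(w\Pi_{i,m})^{-1/2}$. By Markov's inequality and (8), failure has probability at most $CAw^{-1/2}$.

Take a union bound over $i$. The second inequality of (9) holds for $w>2A^2$, since (8) gives $\Pi_{i,n}\ge A^{-2}$. ∎

### C. Proof of Part 1 of Theorems 2 and 3

If $\mu<\mu_0$, then $\mathbb E_\nu\log\rho>0$. By the ergodic theorem for $P^k$, every $\Pi_{i,n}$ grows exponentially in $n$. So there is $A$ such that, from every state, (8) holds for all $i$ with $N=\infty$ with probability at least $1/2$.

On the event (9), the given rule agrees with FIFO forever and $U_l\to\infty$. After any emptying, this has probability at least $c(w)/4$. Lemma 3 completes the proof. ∎

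### D. Lower Bounds on the Tail

Let $\mu>\mu_0$. For both $Q=P^k$ and $Q=P$, the convex function $\log\phi$ vanishes at $0$ and has negative slope there. It therefore has at most one positive zero, and its slope at such a zero is positive.

For $Q=P^k$, this zero is $\kappa$. It lies in $(0,1]$ in part 2 of Theorem 2, and in $(1,\infty)$ in part 3. For $Q=P$, the zero is $\theta$. It exists if $\mu\le R(\{1,\dots,k+1\})$, because $\rho>1$ along the cycle through those files, so that $\phi(s)\to\infty$.

We treat two cases together.

| Case | $Q$ | $s$ | $I$ | $\beta$ |
|---|---|---|---|---|
| FIFO | $P^k$ | $\kappa$ | $\{0\}$ | $\kappa$ |
| Any rule | $P$ | $\theta$ | $\{0,\dots,k-1\}$ | $k\theta$ |

*Reaching a high level.* Put $M_n=\prod_{i\in I}\Pi_{i,n}$. For $y\ge2$, let $N$ be the first $n$ with $M_n\ge y^{|I|}$. When $N$ is finite, $M_N\le Cy^{|I|}$, and $\Pi_{i,N}\ge y$ for some $i\in I$.

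Under the tilted kernel (7), $\log\rho$ has positive stationary mean. The chain observed every $k$ admissions is still irreducible. Hence each $\Pi_{i,n}$ with $i\in I$ grows exponentially. For some $A$ independent of $y$, the event that $N<\infty$ and (8) holds therefore has tilted probability at least $1/2$.

This event is determined by the path up to admission $j+Nk$. The likelihood ratio of the original law to the tilted law on that path is
$$M_N^{-s}\,\frac{h_s(\xi_j)}{h_s(\xi_{j+Nk})}\ge c\,y^{-\beta}.$$
Fix $w\ge4$ large enough for Lemma 4. After an emptying, with probability at least $cy^{-\beta}$, there is a $w$-start, $N$ is finite, and (8) and (9) hold. In that case $X_{j+i+Nk}\ge y$ for some $i\in I$.

*Counting trials.* Start a trial when the link is empty. End it after $k$ admissions if they are not a $w$-start. Otherwise, end it at the first admission $l=j+i+nk$, with $i\in I$, at which
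$$X_l\ge y,\qquad X_l=0,\qquad\text{or}\qquad\Pi_{i,n}<A^{-2}.$$
Call the trial a success if it has a $w$-start and ends with $X_l\ge y$. Start the next trial at the next emptying.

Each trial succeeds with conditional probability at least $cy^{-\beta}$. After a $w$-start, the system follows FIFO until the trial's last admission. Choose $s'>0$ with $\Phi(s')<1$. The trial continues past admission $j+nk$ with probability at most
$$\Pr(\Pi_{0,n}\ge A^{-2})\le A^{2s'}\,\mathbb E\,\Pi_{0,n}^{s'}\le C\Phi(s')^n,$$
computed in the FIFO copy. Thus the conditional mean number of admissions in a trial is bounded, uniformly in $y$.

If $\mathcal V\equiv1$, the required bound is immediate. Otherwise $\mathcal V(v)<1$ for some $v$. Since $\Pr(V(u+v)=0)\ge e^{-\Lambda v}\Pr(V(u)\le v)$, the expected idle time up to $t$ is at least $ct$ for large $t$. Busy periods begin at rate at least $\lambda_1$ during idle time, and each begins with an admission that belongs to a trial. So the expected number of trials started by time $t$ is at least $ct$.

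Take $y=2\sigma$. Every successful trial is followed, before the next trial, by a period of length $\sigma$ in which $V>\sigma$. Allowing for the last trial, for large $t$ we have
$$\int_0^t\Pr(V(u)>\sigma)\,du\ge\sigma\,(c\,t\,\sigma^{-\beta}-1).$$
In either case $\mathcal V(\sigma)\ge c\min\{1,\sigma^{1-\beta}\}$. By (1), this proves part 2 of Theorem 3 and the lower bounds in parts 2 and 3 of Theorem 2. ∎

## Appendix D: Recurrence and Upper Bounds for FIFO

Let $\mu>\mu_0$, take $Q=P^k$, and put $g_s(j)=h_s(\xi_j)U_j^s$. By (3) and the eigenvector equation,
$$\mathbb E[g_s(j+k)\mid\mathcal F_j]=\Phi(s)g_s(j)+O\bigl(U_j^{s-1/2}\bigr).\tag{10}$$
If $s>0$ and $\Phi(s)<1$, the right side is at most $\tfrac12(1+\Phi(s))g_s(j)+C$. Since $U_1,\dots,U_k$ have all moments, it follows that
$$\sup_j\mathbb E\,U_j^s<\infty.\tag{11}$$

For $j>k$, the workload on $[a_j,a_{j+1})$ is at most $X_j+Y_{j+1-k}+\dots+Y_j$. By (2), both this workload and $a_{j+1}-a_j$ are at most
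$$H_j=\sum_{l=j}^{j+k}U_l+k\sum_{l=j+2-k}^{j+k}E_l .$$

*Recurrence.* Apply (11) with a small $s>0$. Fatou's lemma gives $\liminf H_j<\infty$ almost surely, so $\liminf V(t)<\infty$. By the last step of the proof of Lemma 3, the link empties infinitely often. This completes part 2.

*From admissions to time.* At most $k+t/\eta$ admissions occur by time $t$. Hence
$$\mathcal V(\sigma)\le\frac1\eta\limsup_{J\to\infty}\frac1J\sum_{k<j\le J}\mathbb E[H_j;\,H_j>\sigma].$$
The sum $H_j$ has $3k$ terms, so it is at most $3k$ times its largest term. The $E_l$ have uniformly exponential tails. Therefore
$$\mathcal V(\sigma)\le C\limsup_{J\to\infty}\frac1J\sum_{j\le J}\mathbb E\Bigl[U_j;\,U_j>\frac{\sigma}{3k}\Bigr]+Ce^{-c\sigma}.\tag{12}$$

*Part 4.* Here $\log\Phi$ is convex and nonpositive on $[0,\infty)$, with negative slope at $0$. So $\Phi(s)<1$ for all $s>0$. The claim follows from (11), (12) and (1).

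*Part 3.* Fix $s\in(1,\kappa)$ with $s\ge\kappa-1/2$, so that $\Phi(s)<1$. For large $y$, let
$$F_j=\min\{g_\kappa(j),\,y^{\kappa-s}g_s(j)\}.$$
There are constants $c$ and $K$ such that the second term is the smaller whenever $U_j>Ky$, and only when $U_j>cy$.

Apply (10) to whichever term attains the minimum. The first term has drift at most $CU_j^s$, because $\Phi(\kappa)=1$. The second has drift at most $-c\,y^{\kappa-s}U_j^s$, because $U_j$ is then large. Thus
$$\mathbb E[F_{j+k}-F_j\mid\mathcal F_j]\le CU_j^s-c\,y^{\kappa-s}U_j^s\,\mathbf 1\{U_j>Ky\}.$$
Sum over $j\le J$, and use $F_j\ge0$ and (11). This gives
$$\limsup_{J\to\infty}\frac1J\sum_{j\le J}\mathbb E[U_j^s;\,U_j>Ky]\le Cy^{s-\kappa}.$$
On $\{U_j>Ky\}$ we have $U_j\le(Ky)^{1-s}U_j^s$. Taking $Ky=\sigma/(3k)$ in (12) gives $\mathcal V(\sigma)=O(\sigma^{1-\kappa})$, and (1) finishes the proof. ∎

## Appendix E: Proof of Theorem 4

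Since $r=k+1$, the kernel $P^k$ is a cycle on which each file is absent exactly once. Thus $\mu_s=(\prod_i\lambda_i)^{1/(k+1)}$ for all $s$, and part 4 of Theorem 2 gives the FIFO claim. Also $m_{\rm LRU}\le m_{\rm FIFO}=(k+1)/\sum_i\lambda_i^{-1}\le2\varepsilon$.

For LRU, put $\delta=\varepsilon^{1/6}$. Call the popular file *hot* and the others *cold*. Then $\rho=\delta^{-9}$ when the hot file is absent, and $\rho=\delta^6$ otherwise.

### A. Rounds and Weights

Suppose $X_j>0$, so that the cache holds the last $k$ admitted files. A *round* consists of admissions $j+1,\dots,j+k$. Its type $p$ is $0$ if the hot file is absent from $S_j$. Otherwise $p\in\{1,\dots,k\}$ is such that the hot file was admission $j-k+p$.

For $1\le i<k$, put $W_i=Y_{j-k+i}$. This is $\mathcal F_j$-measurable, and $X_{j+i}\le W_i$ by (2). Define
$$\Psi=b(p)+\sum_{i=1}^{k-1}\alpha_i(p)W_i,$$
where
$$b(p)=\begin{cases}1,&p=0,\\6,&p=1,\\6^{k+1-p},&p\ge2,\end{cases}\qquad
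\alpha_i(p)=\begin{cases}\delta^{8},&p=0,\\\delta^{3},&1\le p\le i,\\\delta^{13},&p>i.\end{cases}$$
If $X_{j+k}>0$, let $p'$ and $\Psi'$ be the corresponding values for the next round. Otherwise put $p'=0$ and $\Psi'=1$.

For $p\ge1$, let $e$ be the first $i<k$ such that admission $j+i$ evicts the hot file, with $e=k$ if there is none.

If $X_{j+k}>0$, the round evicts exactly the $k$ old entries. In that case $p=0$ gives $p'=1$. For $p\ge1$, we get $p'=e+1$ if $e<k$, because the only absent file is admitted next, and $p'=0$ if $e=k$.

### B. When the Hot File Is Evicted

Let $\mathcal E$ be the event that $p\ge1$, $e<k$, and an unpinned cold file is cached just before admission $j+e$. On $\mathcal E$, the request preceding that admission was not for the hot file.

While the hot file is cached, an unblocked period ends with the first request for the absent cold file. That request fails to follow a hot request directly with probability at most $k\delta^{15}$. Hence
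$$\Pr(\mathcal E\mid\mathcal F_j)\le k^2\delta^{15}.\tag{13}$$

Outside $\mathcal E$ we have $e\ge p$. Indeed, once the hot file is unpinned, so are the $p-1$ older entries. If $e<p$, at least one of them is still cached.

Now let $p=1$. Outside $\mathcal E$, the event $e=i<k$ requires the hot file to be the only unpinned file, so $a_{j+i}<f_{j+i+1-k}$. By (6) and $k\ge2$,
$$f_{j+i+1-k}\le\max(a_{j+i-1},f_{j+i-k})+W_i.$$
Thus $E_{j+i}<W_i$, where $E_{j+i}$ has rate $\delta^6$ because the hot file is still cached. Therefore
$$\Pr(e<k\mid\mathcal F_j)\le k^2\delta^{15}+\delta^6\sum_iW_i\le k^2\delta^{15}+\delta^3\Psi\qquad(p=1).\tag{14}$$

These facts give, with implied constants depending only on $k$,
$$\mathbb E[b(p')\mid\mathcal F_j]\le\begin{cases}6\,b(p),&p=0,\\ b(p)/6+O(\delta^3)\Psi,&p\ge1.\end{cases}\tag{15}$$

### C. The Work between Pinned Downloads

Fix $i<k$. The new value of $W_i$ is $Y_{j+i}$, and $\mathbb E[Y_{j+i}\mid\mathcal F_{j+i}]\le1+\rho_{j+i}W_i$.

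If one of the first $i$ admissions of the round evicts a new entry, then $X_{j+k}=0$ and this term does not appear in $\Psi'$. Otherwise one of the following cases holds, and $\mathcal F_{j+i}$ determines which.

| Case | $\rho_{j+i}$ | Bound on $\alpha_i(p')$ if $X_{j+k}>0$ | Product |
|---|---|---|---|
| $p=0$, or $e<i$ | $\delta^6$ | $\delta^3$ | $\delta^9$ |
| $e=i$ | $\delta^{-9}$ | $\delta^{13}$ | $\delta^4$ |
| $e>i$ | $\delta^6$ | $\delta^8$ | $\delta^{14}$ |

For $p\le i$, the product is at most $\delta\alpha_i(p)$. For $p>i$, the first two cases require $\mathcal E$. By (13), the mean product is then at most $\delta^{14}+k^2\delta^{19}\le2\delta\alpha_i(p)$ for small $\delta$. Hence
$$\mathbb E\bigl[\alpha_i(p')Y_{j+i};\,X_{j+k}>0\mid\mathcal F_j\bigr]\le\delta^3+2\delta\,\alpha_i(p)W_i.\tag{16}$$

### D. A Supermartingale

Choose $s>0$ with $\varepsilon^{-s}=4$. Then $\rho_j^{-s}$ equals $1/8$ if $p=0$, and equals $4$ otherwise. Since $\Psi\ge1$, (15) and (16) give, for small $\delta$,
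$$\rho_j^{-s}\,\mathbb E[\Psi'\mid\mathcal F_j]\le\bigl(\tfrac34+O(\delta)\bigr)\Psi\le\tfrac45\Psi.$$

Fix such a $\delta$, on which constants may now depend. From $\Psi'\le6^k+\sum_{i=1}^{k-1}Y_{j+i}$ and $X_{j+i}\le W_i$, we get $\mathbb E[\Psi'^2\mid\mathcal F_j]\le C\Psi^2$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E[U_{j+k}^{-s}\Psi'\mid\mathcal F_j]\le\bigl(\tfrac45+CU_j^{-1/2}\bigr)U_j^{-s}\Psi\le\tfrac9{10}\,U_j^{-s}\Psi$$
whenever $U_j$ exceeds a constant $w_0>1$.

Follow successive rounds, and stop when $U\le w_0$. At that point $U^{-s}\Psi\ge w_0^{-s}$. By the maximal inequality for nonnegative supermartingales, the probability of ever stopping is at most $(w_0/U_j)^s\Psi$. If the process never stops, the factor $9/10$ forces $U^{-s}\Psi\to0$ almost surely, and so $U_{j+nk}\to\infty$.

After any emptying, with probability at least $c(w)>0$, the next $k$ misses span less than $\eta$, the first brings work at least $w+\eta$, and the others bring at most $\eta+1$ each. Then $U_j\ge w$ and $\Psi\le6^k+k(\eta+1)$. For large $w$, the probability of stopping is at most $1/2$. Lemma 3 now gives $V(t)\to\infty$ almost surely. ∎
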